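# Limits of testing for additivity of all conditional quantiles

Claude

*Autonomous unpublished manuscript*

**Abstract** We study tests of the hypothesis that every conditional quantile of a response is additive in a $d$-dimensional predictor with a known, continuous and positive density on the unit cube. The level is required to hold uniformly over smooth null models, without a common bound on their derivatives. We characterize the alternatives that such tests can detect. Near a homoscedastic model with polynomial or exponential-type error tails, the hypothesis has only the following testable content: for $m$ below both $d$ and the tail index, the $m$th conditional moment contains no interaction of more than $m$ covariates. Against a sufficiently small smooth perturbation with this property, the power never exceeds the level. For the remaining smooth perturbations we find the exact detection rate, and we compute the power envelope at the rate $n^{-1/2}$. For a smooth location interaction and Student $t_\nu$ errors, the rate is $n^{-1/2}$ if $\nu>2$, $(\log n/n)^{1/2}$ if $\nu=2$ and $n^{-(1-1/\nu)}$ if $1<\nu<2$. With Cauchy errors, a sufficiently small fixed interaction of this kind cannot be detected at any sample size.

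**Keywords** Quantile regression · Additive models · Lower bounds · Power envelope · Heavy tails

## 1 Introduction

Additive models are a standard remedy for the curse of dimensionality in nonparametric quantile regression. Estimators with one-dimensional rates have been constructed by marginal integration, two-step procedures and backfitting [see De Gooijer and Zerom (2003), Horowitz and Lee (2005), Lee et al. (2010) and Dette and Scheder (2011)]. Dette et al. (2015) proposed a test of the additivity assumption at a given quantile. They studied it under fixed alternatives and under local alternatives of order $n^{-1/2}h^{-d/4}$, where $h$ is a bandwidth, and simulated it at three quantiles and under normal and Cauchy errors. Related specification tests are due to Breunig (2020) and Kutzker et al. (2021). For the significance of a predictor, Volgushev et al. (2013) detect local alternatives of any order above $n^{-1/2}$.

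The level in Dette et al. (2015) is justified by a limit theorem for each fixed null distribution. It is natural to ask how much power can be retained if the level has to hold for all these distributions at once. For some hypotheses the answer is none [see Bahadur and Savage (1956), and Shah and Peters (2020) for conditional independence; Sutherland (2026) treats the pointwise version of the latter problem]. Distribution-free confidence intervals for conditional means and medians cannot shrink in general [see Barber (2020) and Medarametla and Candès (2021)]. Bertanha and Moreira (2020) and Boeken et al. (2026) relate testability to the weak closure of the null hypothesis. Knowledge of the covariate distribution can change the picture, since it makes conditional independence testable [see Candès et al. (2018)]. To our knowledge, the testable content of the additive quantile model has not been determined.

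In this paper we determine it in a setting favourable to the statistician: the design density is known, and the null hypothesis asserts additivity of *all* quantiles. Our lower bounds therefore also apply to tests for a single quantile and to unknown designs. The main result concerns a neighbourhood of a homoscedastic model, defined by smoothness of the likelihood ratio in the predictor. There the continuum of quantile restrictions reduces to at most $d-1$ restrictions on conditional *moments*. Each of them ceases to be testable when the corresponding moment of the errors ceases to exist. In particular, the robustness of quantile methods against heavy tails does not survive the requirement of a uniform level.

Section 2 contains the notation and assumptions. In Sect. 3 we describe the detectable alternatives and derive the optimal rates and the power envelope. Examples are given in Sect. 4, and the proofs in Appendices A, B and C.

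## 2 Preliminaries: hidden covariates and conditional moments

Let $d\ge2$ and let $f$ be a known, continuous and positive density on $[0,1]^d$. We observe $n$ independent copies of $(X,Y)\sim P\in\mathcal P$. Here $\mathcal P$ consists of the laws under which $X$ has density $f$ and $Y$ has a conditional Lebesgue density. With $Q(\tau|x)$ denoting the conditional quantile function, the null hypothesis $\mathcal N\subset\mathcal P$ is

$$
H_0:\quad Q(\tau|x)=\sum_{k=1}^dQ_k(\tau|x_k)\quad\text{for almost all }x,\ \text{for every }\tau\in(0,1),\tag{1}
$$

with measurable components. Let $\Phi$ be the standard normal distribution function. We write $\mathcal N^\infty$ for the subclass in which $Q(\tau|x)=B(\tau,x)+c\,\Phi^{-1}(\tau)$, where $c>0$ and $B\in C^\infty([0,1]^{d+1})$ is nondecreasing in $\tau$ and additive in $x$. Each of these models satisfies the conditions on the conditional distribution in Assumptions 4 and 6 of Dette et al. (2015).

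A test is a measurable function $\varphi$ of the sample with values in $[0,1]$. For fixed $\alpha\in(0,1)$ the power envelope is

$$
\beta_n(P)=\sup\Big\{E_P\varphi:\ \sup_{P'\in\mathcal N^\infty}E_{P'}\varphi\le\alpha\Big\}.
$$

Let $U,V_1,\dots,V_d$ be uniform on $(0,1)$, independent of each other and of $X$. We denote by $\mathcal L$ the set of $P\in\mathcal P$ which have a representation

$$
Y=\sum_{k=1}^da_k(U,X_k,V_k),\tag{2}
$$

where each $a_k$ is measurable and nondecreasing in its first argument. In such a model (1) would hold if a hidden covariate $V_k$ were observed together with the coordinate $X_k$. It is a monotone latent variable model in the sense of Holland and Rosenbaum (1986), of which only the sum is observed. The class $\mathcal L$ is invariant under adding an additive function of $X$ to $Y$.

For the local results we fix an error density $g$.

**Assumption 1** The ratio $g/g_0$ is bounded away from $0$ and $\infty$, where either

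1. $g_0(y)=(1+|y|)^{-\nu-1}$ with $0<\nu<\infty$, in which case we put $\gamma=0$; or
2. $g_0(y)=\exp(-c_0|y|^\gamma)$ with $c_0,\gamma>0$, in which case we put $\nu=\infty$.

This covers the normal, logistic, Laplace and Student distributions. Let $P_0$ be the law with density $f(x)g(y)$, and let $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(P_0)$. Put $K=4d(d+2)$ and

$$
\|s\|_*=\sup_y\|s(\cdot,y)\|_{C^K}+I\{\nu\in\{1,\dots,d-1\}\}\int\frac{\|s(\cdot,y)\|_{C^K}}{1+|y|}\,dy .
$$

A *direction* is a measurable function $s(x,y)$ with $\|s\|_*<\infty$ and $\int s(x,y)g(y)dy=0$ for all $x$. If $\|s\|_*\le1$, we denote by $P_s\in\mathcal P$ the law with conditional density $g(y)\{1+s(x,y)\}$.

An integrable function on $[0,1]^d$ has *order at most $m$* if it is a sum of integrable functions of at most $m$ coordinates each. For $j\in\mathbb N_0^d$ let

$$
S(j)=\{k:j_k>0\},\qquad \#j=|S(j)|,\qquad |j|=\max_kj_k,\qquad e_j(x)=\prod_k\cos(\pi j_kx_k).
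$$

By the Hoeffding decomposition, $\mu$ has order at most $m$ if and only if $\int\mu e_j\,dx=0$ whenever $\#j>m$. If $\mu$ is continuous, the summands can be chosen continuous.

The $m$th power of an additive function involves at most $m$ coordinates in each term. This suggests considering the moment functions

$$
\mu_m(x)=\int y^ms(x,y)g(y)\,dy,\qquad m<\nu,
$$

and the index of the first violation,

$$
m(s)=\min\{m\in\mathbb N:\ 1\le m<\min(d,\nu),\ \mu_m\text{ is not of order at most }m\},\tag{3}
$$

where $\min\emptyset=\infty$.

## 3 Detectability and asymptotic theory

We begin with a dichotomy which does not use Assumption 1.

**Theorem 1**

(a) *We have $\mathcal N\subset\mathcal L$, and every test satisfies*
$$\sup_{P\in\mathcal N^\infty}E_P\varphi=\sup_{P\in\mathcal L}E_P\varphi .$$
*In particular, $\beta_n(P)=\alpha$ for all $P\in\mathcal L$ and all $n$.*

(b) *There is a sequence of tests of level $\alpha$ on $\mathcal N$ which is consistent against every $P\in\mathcal P\setminus\mathcal L$.*

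Theorem 1 adapts the mixture and closure arguments cited in the introduction. It leaves the problem of deciding which laws have a representation (2). Our main result solves this problem near $P_0$.

**Theorem 2** *Under Assumption 1 there is a constant $\delta=\delta(d,g)\in(0,1)$ such that, for every direction with $\|s\|_*\le\delta$,*

$$
P_s\in\mathcal L\quad\Longleftrightarrow\quad m(s)=\infty .
$$

*Thus $\beta_n(P_s)=\alpha$ for all $n$ if $m(s)=\infty$, and $\beta_n(P_s)\to1$ otherwise.*

For $d=2$ and $\nu>1$, the only implication of (1) that can be tested in this neighbourhood is additivity of the conditional mean. For $\nu\le1$ and any $d$, no alternative in the neighbourhood can be detected.

We next consider local alternatives

$$
P_{d_ns_n},\qquad 0<d_n\to0,\qquad\|s_n-s\|_*\to0,\tag{4}
$$

where $s$ and $s_n$ are directions.

**Theorem 3** *Let Assumption 1 and (4) hold, with $m(s_n)=m(s)=m<\infty$. Define*

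$$
d_n^*=\begin{cases}n^{-1/2},&\nu>2m,\\ (\log n/n)^{1/2},&\nu=2m,\\ n^{-(1-m/\nu)},&m<\nu<2m.\end{cases}
$$

*Then $\beta_n(P_{d_ns_n})\to\alpha$ if $d_n/d_n^*\to0$, and $\beta_n(P_{d_ns_n})\to1$ if $d_n/d_n^*\to\infty$. The second limit is attained by a sequence of tests which does not depend on $s_n$, $s$ or $d_n$.*

At the parametric rate the envelope can be computed exactly. Let $\Pi$ be the orthogonal projection in $L^2(P_0)$ onto the closed span $\mathcal W$ of the functions

$$
e_j(x)\,y^m/f(x),\qquad0\le m<\min(\#j,\nu/2).\tag{5}
$$

**Theorem 4** *Let Assumption 1 and (4) hold with $d_n=n^{-1/2}$. Then*

$$
\beta_n(P_{d_ns_n})\to\Phi\big(\|\Pi s\|_2-u_{1-\alpha}\big),\qquad u_{1-\alpha}=\Phi^{-1}(1-\alpha).
$$

**Remark 1** Suppose that the design is uniform and the errors are standard normal. Expand $s$ in Hermite polynomials in $y$ and Hoeffding components in $x$. Then $\Pi$ retains exactly the terms in which the number of interacting covariates exceeds the Hermite degree. Projection formulas for local power are familiar from overidentified models [see Chen and Santos (2018)]. The new point is the identification of $\mathcal W$, which rests on Theorem 2.

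**Remark 2** A test with uniform level for additivity of one quantile, or of several, has that level on $\mathcal N^\infty$. Hence all our upper bounds on power apply to it, whether or not it uses $f$. Attainability is claimed only for (1) with known $f$. The results do not contradict limit theorems for a fixed smooth null model, and they do not concern null classes with a prescribed bound on the derivatives in $x$. We have not tried to optimize $K$ or $\delta$.

## 4 Examples

### 4.1 Normal errors

For small $\theta\ne0$ consider the conditional distribution function

$$
F(y|x)=\Phi(y)+\theta x_1x_2(2y^2-1)e^{-y^2}.
$$

The corresponding direction has $\|s\|_*=O(|\theta|)$ and $\mu_1=0$, and all other moment functions are multiples of $x_1x_2$. Hence the model belongs to $\mathcal L$.

Its $\tau$-quantile equals $\Phi^{-1}(\tau)$ where $x_1x_2=0$, so it is additive only if it is constant. This happens only for $\tau=\Phi(\pm2^{-1/2})$. In particular the median is not additive. By Theorem 1, any sequence of tests which is consistent against this one alternative has size tending to one on $\mathcal N^\infty$.

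### 4.2 Student errors

Let $\varepsilon$ be independent of $X$ with the $t_\nu$ density $g$, and consider

$$
Y=a(X)+\theta\,l(X)+\varepsilon,\tag{6}
$$

where $a$ is additive and $l\in C^K$ is not. With $\theta=d_n$, these are local alternatives of the form studied by Dette et al. (2015). By Theorem 1(a) and invariance we may take $a=0$. Since $|g^{(k)}(y)|\le C_kg(y)(1+|y|)^{-k}$, the direction $s_\theta=g(y-\theta l(x))/g(y)-1$ satisfies $\|s_\theta/\theta+lg'/g\|_*\to0$ as $\theta\to0$. For $\nu>1$ both $s_\theta/\theta$ and its limit have $\mu_1=l$. Theorems 2 and 3 give the following detection boundaries for $\theta$.

| $\nu>2$ | $\nu=2$ | $1<\nu<2$ | $\nu\le1$ |
|---|---|---|---|
| $n^{-1/2}$ | $(\log n/n)^{1/2}$ | $n^{-(1-1/\nu)}$ | small fixed $\theta$ is undetectable |

For $d=2$, $\nu>2$ and $s=-lg'/g$, the quantity in Theorem 4 is

$$\|\Pi s\|_2^2=\inf_{b\text{ additive}}E\{l(X)-b(X)\}^2/\operatorname{Var}(\varepsilon).$$

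The best test of (1) therefore has exactly the efficiency of least squares.

Scale models $Y=\{1+\theta l(X)\}^{1/2}\varepsilon$ are treated in the same way. For $d=2$ and $\nu>1$ they are undetectable for small $\theta$. For $d=3$ and $\nu>2$ this is so if and only if $l$ has order at most two. Otherwise Theorem 3 applies with $m=2$, which gives the rate $n^{-1/3}$ for $t_3$ errors.

### 4.3 Two non-local examples

For Cauchy errors a representation (2) can be written down explicitly. It uses a property of 1-stable laws related to the phenomenon studied by Puccetti et al. (2019). Let $Z_0,\dots,Z_{d+1}$ be independent with characteristic function $\exp\{-|t|-\frac{2i}\pi t\log|t|\}$. If $\sum b_k=0$ and $\sum|b_k|=1$, then $\sum b_kZ_k$ is a standard Cauchy variable shifted by $-\frac2\pi\sum b_k\log|b_k|$. Put $\bar x=d^{-1}\sum x_k$ and

$$
b_0=\bar x/2,\qquad b_k=(1-x_k)/(2d)\quad(1\le k\le d),\qquad b_{d+1}=-1/2 .
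$$

Generate $Z_0$ monotonically from $U$, the pair $(Z_1,Z_{d+1})$ from $V_1$, and the other $Z_k$ from $V_k$. After removing an additive function, we find that $Y=-\pi^{-1}\bar X\log\bar X+\varepsilon$ with standard Cauchy errors belongs to $\mathcal L$. None of its quantiles is additive.

In the other direction, the moment conditions are not sufficient globally. Let $d=2$ and $Y=\sigma(X)\varepsilon$, with standard normal errors and continuous $\sigma>0$. The conditional mean is zero. However, (2) and the triangle inequality in $L^2$ imply

$$\sigma(x_1,x_2)\le\sigma(x_1',x_2)+\sigma(x_1,x_2')+\sigma(x_1',x_2').$$

Every violation of this inequality is detectable by Theorem 1.

## Appendix A: Proof of Theorem 1

**Lemma 1** *If $P_N\in\mathcal N$ converge weakly to $P\in\mathcal P$, then $P\in\mathcal L$.*

*Proof* Reweighting by $1/f$ preserves weak convergence and conditional laws, so we may assume that $X$ is uniform. Let $D_N=2^{-N}\mathbb Z\cap(0,1)$ and $D=\bigcup D_N$. For $u\in D_N$ write the quantile function of $P_N$ as $Q_N(u|X)=\sum_kA_{Nk}(u)$, where $A_{Nk}(u)$ is a function of $X_k$.

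We are free to move constants between the components. At $u=1/2$ we give the components with $k\ge2$ median zero. If independent variables have a nonnegative sum, their essential infima are finite and have a nonnegative sum. Working outwards from $1/2$, we can therefore make every $A_{Nk}$ almost surely nondecreasing on $D_N$. Put $A_{Nk}=0$ on $D\setminus D_N$.

For fixed $u$ the variables $Q_N(u|X)$ are tight, because

$$\min(u,1-u)\Pr(|Q_N(u|X)|>M)\le P_N(|Y|>M).$$

Suppose that $\Pr(|Q_N(1/2|X)|\le M)\ge p>1/2$. By independence, each $A_{Nk}(1/2)$ lies in some interval of length $2M$ with probability at least $p$. For $k\ge2$ this interval contains the median $0$. Hence all the $A_{Nk}(1/2)$ are tight. So are the $A_{Nk}(u)$, since for $u\in D_N$

$$|A_{Nk}(u)-A_{Nk}(1/2)|\le|Q_N(u|X)-Q_N(1/2|X)|.$$

Along a subsequence, the pairs $(X_k,A_{Nk})$ thus converge in law in $[0,1]\times\mathbb R^D$ to independent pairs $(X_k,A_k)$ with $A_k$ nondecreasing. Extend $A_k$ to $(0,1)$ by $A_k(u)=\sup\{A_k(u'):u'\in D,\ u'\le u\}$. By the randomization lemma we may write $A_k(u)=a_k(u,X_k,V_k)$.

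Let $\psi(x,y)$ be bounded, continuous and nondecreasing in $y$. The monotone functions $u\mapsto E\psi(X,Q_N(u|X))$ converge to $E\psi(X,\sum_kA_k(u))$ on $D$, hence almost everywhere. Integration over $u$ gives $E_P\psi=E\psi(X,\sum_kA_k(U))$. Such functions $\psi$ determine the law. □

**Proof of (a).** Lemma 1 for a constant sequence gives $\mathcal N\subset\mathcal L$. It remains to bound $E_P\varphi$ for $P\in\mathcal L$ by the supremum over $\mathcal N^\infty$.

Truncate $a_k$ at $\pm M$, extend it monotonically in $u$ and periodically in $(x_k,v_k)$, and convolve it with a smooth nonnegative kernel. This gives smooth functions $\tilde a_k$, nondecreasing in $u$ and 1-periodic in $v_k$, which approximate $a_k$ in measure. With a further independent uniform variable $V_0$ and $c,\sigma>0$, let $\tilde P$ be the law of $X$ and

$$
\sum_k\tilde a_k(U,X_k,V_k)+c\,\Phi^{-1}(U)+\sigma\cos(2\pi V_0).\tag{7}
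$$

The law $\tilde P$ can be made arbitrarily close to $P$ in total variation, by continuity of translations in $L^1$. Indeed, adding the last term to (2) has a vanishing effect as $\sigma\to0$, because $P$ has a density. For fixed $\sigma$ this term has a density itself, so a change of the other terms which tends to zero in probability also has a vanishing effect. It therefore suffices to bound $E_{\tilde P}\varphi$.

Let $\omega_0,\dots,\omega_d$ be polynomials of degree $n-1$ with independent standard normal coefficients. In (7), replace $V_0$ by $N\omega_0(X_1)$ and $V_k$ by $N\omega_k(X_k)$. Given the polynomials, this defines a member of $\mathcal N^\infty$.

Now condition on the $n$ design points, whose values in each coordinate are almost surely distinct. The $n(d+1)$ polynomial values have a joint density, because Vandermonde matrices are invertible. After multiplication by $N$ and reduction modulo one, their law tends to the uniform law in total variation as $N\to\infty$. To see this, approximate the density in $L^1$ by its averages over cubes of side $1/N$. By dominated convergence, $\tilde P^n$ is a total variation limit of mixtures of laws $(P')^n$ with $P'\in\mathcal N^\infty$. This proves (a).

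**Proof of (b).** Metrize weak convergence by $\Delta(P,P')=\sum_{\ell\ge1}2^{-\ell}|E_P\psi_\ell-E_{P'}\psi_\ell|$, with suitable continuous functions $\psi_\ell$ taking values in $[0,1]$. The empirical measure satisfies $E_P\Delta(\mathbb P_n,P)\le1/(2\sqrt n)$. Reject if $\Delta(\mathbb P_n,\mathcal N)>1/(2\alpha\sqrt n)$. This test has level $\alpha$ by Markov's inequality. It is consistent whenever $\Delta(P,\mathcal N)>0$, which holds on $\mathcal P\setminus\mathcal L$ by Lemma 1. □

## Appendix B: Proof of Theorem 2

### Necessity

**Lemma 2** *Let $\psi$ be a finite linear combination of functions $e_j(x)y^m/f(x)$ with $0\le m<\#j$ and $m\le\bar m$. There is a constant $C_\psi$ such that, for all $M\ge1$ and $P\in\mathcal L$, the function*

$$
\psi_M=\psi\,I\{|y|\le M\}-C_\psi M^{\bar m}I\{|y|>M\}
$$

*satisfies $E_P\psi_M\le0$.*

*Proof* It suffices to bound a single term in absolute value. Put $h(y)=y^mI\{|y|\le M\}$ and $q(x)=\sum_ka_k(U,x_k,V_k)$, and choose $S\subset S(j)$ with $m+1$ elements. Let $\xi,\xi'$ be independent uniform points of the cube, independent of $q$. Let $\xi^A$ be $\xi$ with the coordinates in $A$ taken from $\xi'$. Since $e_j$ integrates to zero in each coordinate of $S$,

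$$
E_P\frac{e_j(X)h(Y)}{f(X)}=E\Big[e_j(\xi)\sum_{A\subset S}(-1)^{|A|}h(q(\xi^A))\Big].
$$

Every term in the expansion of $q^m$ omits a coordinate of $S$. The alternating sum therefore vanishes unless $|q(\xi^A)|>M$ for some $A$. Hence the expression is at most $4^{m+1}M^mP(|Y|>M)/\min f$ in absolute value. □

If $m=m(s)<\infty$, there are $j$ with $\#j>m$ and a sign such that $\psi=\pm e_jy^m/f$ satisfies

$$
E_{P_0}[\psi s]=\pm\int e_j\mu_m\,dx>0.\tag{8}
$$

We have $E_{P_0}\psi=0$ and $E_{P_s}|Y|^m<\infty$. Thus $E_{P_s}\psi_M>0$ for large $M$, and $P_s\notin\mathcal L$.

### Two auxiliary results

For sufficiency we write $Y=A_0+A_1+\dots+A_d$, with summands that are independent given $U$ and stochastically increasing in $U$. The variables $A_1,\dots,A_d$ carry all dependence on $x$. The perturbation is encoded in the joint law of $U$ and $A_0$. The moment conditions provide the primitives needed for this encoding.

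In the rest of this appendix, $c$ and $C$ are positive constants depending only on $d$ and $g$, unless a subscript indicates otherwise. Put $L(y)=(1+|y|)^{1-\gamma}$.

**Lemma 3** *Let $1\le p\le d$. Suppose that $|r|\le bg$ and $\int y^mr(y)\,dy=0$ for $0\le m<\min(p,\nu)$. If $\nu\in\{1,\dots,d-1\}$, suppose also that $\int|y|^\nu|r(y)|\,dy\le b$. Then $r$ has a $p$-fold primitive $R$ with*

$$|R^{(p-k)}|\le Cb\,gL^k,\qquad0\le k\le p.$$

*Proof* We construct successive primitives $r^{[k]}$. For $0\le k-1<\min(p,\nu)$ the moment conditions allow us to put

$$
r^{[k]}(y)=\int_{-\infty}^y\frac{(y-t)^{k-1}}{(k-1)!}r(t)\,dt=-\int_y^\infty\frac{(y-t)^{k-1}}{(k-1)!}r(t)\,dt .
$$

Use the first formula for $y<0$ and the second for $y\ge0$. The required bound follows from

$$\int_0^\infty w^{k-1}g_0(y+w)\,dw\le Cg_0(y)L(y)^k,\qquad y\ge0 .$$

For polynomial tails this holds by scaling. For exponential-type tails it is clear if $y\le1$. If $y\ge1$, substitute $w=y^{1-\gamma}v$ and use $(y+w)^\gamma-y^\gamma\ge\min\{\gamma v,(1+v)^\gamma-1\}$.

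For $k-1\ge\nu$ put $r^{[k]}(y)=\int_0^yr^{[k-1]}$. If $k-1>\nu$, we integrate the bound $Cb(1+|y|)^{k-2-\nu}$, whose exponent exceeds $-1$. If $k-1=\nu$, Fubini's theorem gives $\int|r^{[\nu]}|\le\int|y|^\nu|r|\le b$, and $gL^{\nu+1}\ge c$. □

Let $T_\ell$ be the Chebyshev polynomials and $\phi_j(x)=\prod_kT_{j_k}(2x_k-1)$. We write $\mathsf E$ for integration over $z\in[-1,1]$ with respect to the arcsine law.

**Lemma 4** *There are continuous functions $w_{k1},w_{k2}:[-1,1]\times[0,1]\to[0,1/2]$, $1\le k\le d$, which are nondecreasing in the first argument, and polynomials $W_{j,\epsilon}$, indexed by $j\ne0$ and $\epsilon\in\{1,2\}^{S(j)}$, with the following properties. For $S\subset\{1,\dots,d\}$ and $\epsilon'\in\{1,2\}^S$ put $w_{S,\epsilon'}(z,x)=\prod_{k\in S}w_{k\epsilon_k'}(z,x_k)$. Then*

1. *$\mathsf E[w_{S,\epsilon'}(z,x)]$ and $\mathsf E[z\,w_{S,\epsilon'}(z,x)]$ do not depend on $x$;*
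2. *$\mathsf E[W_{j,\epsilon}(z)w_{S,\epsilon'}(z,x)]=\phi_j(x)\,I\{(S,\epsilon')=(S(j),\epsilon)\}$;*
3. *$|W_{j,\epsilon}|+|W_{j,\epsilon}'|\le C|j|^{4d^2+6d}$ on $[-1,1]$.*

*Proof* List the triples $\iota=(k,e,\ell)\in\{1,\dots,d\}\times\{1,2\}\times\{1,2,\dots\}$ by increasing $\ell$. As in the greedy construction of Sidon sequences, assign to them positive multiples $\lambda_\iota$ of $2d+1$ which satisfy no nontrivial integer relation $\sum n_\iota\lambda_\iota=0$ with $\sum|n_\iota|\le2d$. The $N$th choice has to avoid at most $2d(2N)^{2d-1}$ values, so we can achieve $\lambda_\iota\le C\ell^{2d}$.

For a set $\Lambda$ of triples let $T_\Lambda=\prod_{\iota\in\Lambda}T_{\lambda_\iota}$. If $|\Lambda|,|\Lambda'|\le d$ and $\chi$ is a polynomial of degree at most $2d$, then

$$
\mathsf E[T_\Lambda T_{\Lambda'}\chi]=2^{-|\Lambda|}I\{\Lambda=\Lambda'\}\,\mathsf E[\chi].\tag{9}
$$

Indeed, at $z=\cos t$ the product $T_\Lambda T_{\Lambda'}$ is the average of $\cos(t\sum\pm\lambda_\iota)$ over all choices of signs. A nonzero frequency exceeds $2d$ in absolute value and contributes nothing. The frequency is zero exactly when $\Lambda=\Lambda'$ and the signs cancel in pairs.

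Put $b_\iota=(16\ell^2\lambda_\iota^2)^{-1}$ and

$$
w_{ke}(z,x_k)=\frac{2+z}8+\sum_{\ell\ge1}b_{(k,e,\ell)}\,T_{\lambda_{(k,e,\ell)}}(z)\,T_\ell(2x_k-1).
$$

The range and monotonicity follow from $|T_\lambda|\le1$, $|T_\lambda'|\le\lambda^2$ and $\sum_\ell b_\iota\lambda_\iota^2<1/8$.

Let $\varpi$ be the polynomial of degree at most $d$ with $\mathsf E[\varpi\chi]=\chi(-2)$ for all polynomials $\chi$ of degree at most $d$. With $\Lambda=\{(k,\epsilon_k,j_k):k\in S(j)\}$ and $b_\Lambda=\prod_{\iota\in\Lambda}b_\iota$, define

$$W_{j,\epsilon}=2^{\#j}\,b_\Lambda^{-1}\,\varpi\,T_\Lambda .$$

Property 3 holds because $b_\Lambda^{-1}\le C|j|^{d(4d+2)}$ and $|T_\Lambda'|\le C|j|^{4d}$. Next, expand

$$
w_{S,\epsilon'}(z,x)=\sum_{j':S(j')\subset S}\Big(\frac{2+z}8\Big)^{|S|-\#j'}b_{\Lambda'}T_{\Lambda'}(z)\phi_{j'}(x),
$$

where $\Lambda'=\{(k,\epsilon_k',j_k'):k\in S(j')\}$. By (9), only $j'=0$ contributes to the integrals in property 1. Only $\Lambda'=\Lambda$ contributes in property 2. By the choice of $\varpi$, that contribution is $\phi_j(x)$ if $|S|=\#j$ and zero otherwise. □

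### Sufficiency

Let $m(s)=\infty$ and $\|s\|_*\le\delta$. We use three small constants, chosen in the order $\vartheta$, $\kappa$, $\delta$.

**Step 1: localization.** Expand $g(y)s(x,y)=\sum_j\phi_j(x)r_j(y)$. Substituting $2x_k-1=\cos t_k$ and integrating by parts gives

$$|r_0|\le\delta g,\qquad |r_j(y)|\le C|j|^{-K}g(y)\|s(\cdot,y)\|_{C^K}\quad(j\ne0).$$

All $r_j$ integrate to zero. For $1\le m<\min(\#j,\nu)$, the integral $\int y^mr_j$ is a Chebyshev coefficient of $\mu_m$. It vanishes because $\mu_m$ has order at most $m$. For $j\ne0$, Lemma 3 therefore applies with $p=\#j$ and $b=C\delta|j|^{-K}$. Call the resulting primitive $R_j$.

Define $y_i$, $i\in\mathbb Z$, by $\int_0^{y_i}dy/L(y)=i$, and put $L_i=L(y_i)$. By Assumption 1, the ratios $L/L_i$ and $g/g(y_i)$ lie between $c$ and $C$ on $[y_{i-1},y_{i+1}]$. The same holds for $|y_{i\pm1}-y_i|/L_i$. Let

$$
J_i=\big[y_i-\tfrac23(y_i-y_{i-1}),\ y_i+\tfrac23(y_{i+1}-y_i)\big].
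$$

Choose a smooth partition of unity $(\chi_i)$ with $\chi_i$ supported in $J_i$ and $|\chi_i^{(k)}|\le CL_i^{-k}$ for $k\le d$. Then $R_{ij}=\chi_iR_j$ satisfies

$$
\sum_iR_{ij}^{(\#j)}=r_j,\qquad|R_{ij}^{(\#j-k)}|\le C\delta|j|^{-K}g(y_i)L_i^k\quad(0\le k\le\#j).\tag{10}
$$

**Step 2: one block.** Put $\eta_i=\vartheta^2L_i/d$ and $\kappa_i=\kappa g(y_i)L_i$. Let $h_i$ and $H_i$ be the density and distribution function of

$$
(1-\vartheta)\,\mathrm{Unif}[y_i-\vartheta L_i,\,y_i+\vartheta L_i]+\vartheta\,\mathrm{Unif}(J_i).
$$

For small $\vartheta$ this law is supported in $J_i$, and $J_i+[0,d\eta_i]\subset[y_{i-1},y_{i+1}]$.

Write $[t]$ for the point mass at $t$. With $D_1=[\eta_i]-[0]$ and $D_2=\mathrm{Unif}[0,\eta_i]-[0]$, define

$$
\Gamma_{ik}(z,x_k)=[0]+w_{k1}(z,x_k)D_1+w_{k2}(z,x_k)D_2 .
$$

This is a probability measure on $[0,\eta_i]$ which increases stochastically with $z$. Writing $D_\epsilon$ for the convolution of the $D_{\epsilon_k}$, we have

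$$
\Gamma_{i1}*\dots*\Gamma_{id}=\sum_S\sum_{\epsilon\in\{1,2\}^S}w_{S,\epsilon}(z,x)D_\epsilon .\tag{11}
$$

Every Lipschitz function $R$ satisfies $R'=-\eta_i^{-1}D_1*R-D_2*R'$. Let $n(\epsilon)$ be the number of ones in $\epsilon$ and put

$$R_{ij\epsilon}=(-1)^{\#j}\eta_i^{-n(\epsilon)}R_{ij}^{(\#j-n(\epsilon))}.$$

Applying the identity $\#j$ times gives

$$
R_{ij}^{(\#j)}=\sum_{\epsilon\in\{1,2\}^{S(j)}}D_\epsilon*R_{ij\epsilon}.\tag{12}
$$

Now define

$$
\rho_i(z,y)=\kappa_i^{-1}\sum_{j\ne0}\sum_\epsilon W_{j,\epsilon}(z)R_{ij\epsilon}(y).
$$

This function vanishes for $y\notin J_i$, while $h_i\ge c\vartheta/L_i$ on $J_i$. By (10), property 3 of Lemma 4 and $\sum_{j\ne0}|j|^{-2d}<\infty$, the series and its derivative in $z$ converge uniformly, and

$$
|\rho_i|+|\partial_z\rho_i|\le\delta'h_i,\qquad\delta'=C_{\vartheta,\kappa}\,\delta .\tag{13}
$$

We require $\vartheta\le1/2$ and $\delta'\le\vartheta/18$. Property 2 with $S=\emptyset$ gives $\mathsf E\rho_i=0$. Consequently

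$$
h_i(y)\{1+\vartheta z(2H_i(y)-1)\}+\rho_i(z,y)\tag{14}
$$

is a probability density with respect to the product of the arcsine law and Lebesgue measure.

Draw $(Z,B_0)$ from (14). Given this pair, draw $B_k\sim\Gamma_{ik}(Z,x_k)$ independently for $k=1,\dots,d$. By (11), (12) and Lemma 4, the sum $B_0+\dots+B_d$ has the density

$$
\bar h_i(y)+\kappa_i^{-1}\sum_{j\ne0}\phi_j(x)R_{ij}^{(\#j)}(y).\tag{15}
$$

Here $\bar h_i$ comes from the first term of (14). It is a probability density on $[y_{i-1},y_{i+1}]$, bounded by $C/(\vartheta L_i)$. By property 1 it does not depend on $x$.

**Step 3: monotonicity within a block.** Let $H_{i,z}$ be the conditional distribution function of $B_0$ given $Z=z$. We claim that

$$
\partial_zH_{i,z}\le0,\qquad|H_{i,z}-H_i|\le\vartheta .\tag{16}
$$

Omit the index $i$ and put

$$H_z^0=H-\vartheta zH(1-H),\qquad I_-=\int_{-\infty}^y\rho(z,t)\,dt,\qquad I_+=\int_y^\infty\rho(z,t)\,dt .$$

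Then

$$
H_z-H_z^0=\frac{(1-H_z^0)I_--H_z^0I_+}{1+I_-+I_+}.
$$

By (13), $|I_-|$ and $|\partial_zI_-|$ are at most $\delta'H$, while $|I_+|$ and $|\partial_zI_+|$ are at most $\delta'(1-H)$. Also $H_z^0\le2H$ and $1-H_z^0\le2(1-H)$. The numerator and its derivative in $z$ are thus bounded by $4\delta'H(1-H)$ and $5\delta'H(1-H)$, respectively. It follows that the quotient and its derivative are bounded by $18\delta'H(1-H)$. Since $\partial_zH_z^0=-\vartheta H(1-H)$, this proves (16).

**Step 4: monotonicity between blocks.** Given $\vartheta$, choose $\kappa$ so small that $\sum_i\kappa_i\bar h_i\le g/4$, and let $\delta\le1/4$. The remainder

$$
\tilde g=g+r_0-\sum_i\kappa_i\bar h_i
$$

lies between $g/2$ and $2g$. Let $\tilde\kappa_i$ be its integral over $[y_i,y_{i+1}]$, and let $G_i$ be the distribution function of its normalized restriction to this interval. Then $\sum_i(\kappa_i+\tilde\kappa_i)=1$. On $[y_i,y_{i+1}]$ the density of $G_i$ lies between $c/L_i$ and $C/L_i$, with constants independent of $\vartheta$, $\kappa$ and $\delta$.

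For sufficiently small $\vartheta$ we have, for all $i$, $z$ and $y$,

$$
G_i(y+d\eta_i)\le H_{i,z}(y)\le G_{i-1}(y).\tag{17}
$$

The right inequality is trivial unless $\min J_i\le y\le y_i$. The left one is trivial unless $y_i-\vartheta^2L_i\le y\le\max J_i$. In these ranges (16) gives the following bounds, which imply (17).

- On $[\min J_i,\,y_i-\vartheta L_i]$: $H_{i,z}\le2\vartheta$ and $G_{i-1}\ge c$.
- On $[y_i-\vartheta L_i,\,y_i]$: $H_{i,z}\le\frac12+2\vartheta$ and $G_{i-1}\ge1-C\vartheta$.
- On $[y_i-\vartheta^2L_i,\,y_i+\vartheta L_i]$: $H_{i,z}\ge\frac12-3\vartheta$ and $G_i(y+d\eta_i)\le C\vartheta$.
- On $[y_i+\vartheta L_i,\,\max J_i]$: $H_{i,z}\ge1-2\vartheta$ and $G_i(y+d\eta_i)\le1-c$.

**Step 5: the representation.** Divide $(0,1)$ into consecutive intervals

$$\dots,\ \mathcal U_i,\ \tilde{\mathcal U}_i,\ \mathcal U_{i+1},\ \tilde{\mathcal U}_{i+1},\ \dots$$

where $\mathcal U_i$ has length $\kappa_i$ and $\tilde{\mathcal U}_i$ has length $\tilde\kappa_i$. Put $o_0=0$ and $o_{i+1}=o_i+\eta_i$. On $\mathcal U_i$ let $z(u)$ be the increasing map which transforms the uniform law into the marginal law of $Z$ under (14). This map does not depend on $x$. Given $U=u$ and $X=x$, take independent variables $A_0,\dots,A_d$ as follows.

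- For $u\in\mathcal U_i$: $A_0+do_i\sim H_{i,z(u)}$, and $A_k-o_i\sim\Gamma_{ik}(z(u),x_k)$ for $k\ge1$.
- For $u\in\tilde{\mathcal U}_i$: $A_0+do_{i+1}\sim G_i$, and $A_k=o_{i+1}$ for $k\ge1$.

Each $A_k$ is stochastically nondecreasing in $u$. For $k\ge1$ this holds by construction, and for $k=0$ it follows from (16) and (17). Write $A_k$ as its conditional quantile function evaluated at an independent uniform variable. Merge $A_0$ with $A_1$, generating their two uniform variables from $V_1$. Then $\sum_kA_k$ has the form (2). By (10) and (15), its conditional density is

$$
\tilde g+\sum_i\kappa_i\bar h_i+\sum_{j\ne0}\phi_j(x)r_j=g\{1+s(x,\cdot)\}.
$$

Hence $P_s\in\mathcal L$. The statements on $\beta_n$ follow from Theorem 1. □

## Appendix C: Proofs of Theorems 3 and 4

If two directions satisfy $\|s\|_*,\|s'\|_*\le1/2$, then $\chi^2(P_s,P_{s'})\le2\|s-s'\|_2^2$. Bounding the total variation distance of the product measures gives

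$$
|\beta_n(P_s)-\beta_n(P_{s'})|\le\big\{\exp(2n\|s-s'\|_2^2)-1\big\}^{1/2}.\tag{18}
$$

### The lower bound in Theorem 3

For $\nu>2m$, compare with $P_0$ in (18). For $\nu\le2m$ we repair the moment conditions far out in the tail.

Choose bounded functions $\zeta_0,\dots,\zeta_{d-1}$, supported in $[1,2)$, with $\int y^\ell\zeta_k(y)\,dy=I\{\ell=k\}$ for $0\le\ell<d$. For a direction $s$ with $m(s)=m$ and for $M\ge1$ put

$$
t_M(x,y)=\frac1{g(y)}\sum_{m\le k<\min(d,\nu)}\mu_k(x)\,M^{-k-1}\zeta_k(y/M).
$$

Subtracting $t_M$ from $s$ leaves the moment functions of degree below $m$ unchanged and removes the others that occur in (3). Thus

$$
m(s-t_M)=\infty,\qquad\|t_M\|_*\le C\|s\|_*M^{\nu-m},\qquad\|t_M\|_2^2\le C\|s\|_*^2M^{\nu-2m}.\tag{19}
$$

The summands of $\bar t_N=N^{-1}\sum_{i=1}^Nt_{2^i}$ have disjoint supports. Since $\nu\le2m$, we obtain

$$
m(s-\bar t_N)=\infty,\qquad\|\bar t_N\|_*\le C\|s\|_*2^{N(\nu-m)},\qquad\|\bar t_N\|_2^2\le C\|s\|_*^2/N.\tag{20}
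$$

Apply this construction to $s_n$. Take $t=t_M$ with $M=n^{1/\nu}$ if $\nu<2m$. Take $t=\bar t_N$ with $N=\lfloor(\log_2n)/(2\nu)\rfloor$ if $\nu=2m$. In both cases $d_n/d_n^*\to0$ implies $d_n\|t\|_*\to0$ and $nd_n^2\|t\|_2^2\to0$. Theorem 2 gives $\beta_n(P_{d_n(s_n-t)})=\alpha$ for large $n$, and (18) yields $\beta_n(P_{d_ns_n})\to\alpha$.

### The upper bound in Theorem 3

We use a product statistic of the kind familiar from inference on bounded means [see Waudby-Smith and Ramdas (2024)]. Take $\psi$ as in (8), and define $M$ by $M^m=nd_n^*$. Let $\xi_1,\dots,\xi_n$ be the values of $c_\psi\psi_M/M^m$ at the observations, where the constant $c_\psi>0$ is so small that $|\xi_i|\le1/2$. By Lemma 2, $\prod_i(1+\xi_i)$ has expectation at most one under the null hypothesis. Rejecting when it exceeds $1/\alpha$ gives a test of level $\alpha$.

Put $v=\int\min(|y|,M)^{2m}g(y)\,dy$. In the three cases of the theorem, $v$ is $O(1)$, $O(\log n)$ and $O(M^{2m-\nu})$, respectively. Hence $v=O(n(d_n^*)^2)$ in every case, and

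$$M^mP_0(|Y|>M)\le v/M^m=O(d_n^*).$$

Moreover $E_{P_0}[\psi I\{|Y|\le M\}]=0$. Under the alternatives (4) we therefore have

$$
nE\xi_1=c_\psi\{E_{P_0}[\psi s]+o(1)\}\,d_n/d_n^*-O(1),\qquad nE\xi_1^2=O(1).
$$

If $d_n/d_n^*\to\infty$, then $\sum\log(1+\xi_i)\ge\sum\xi_i-\sum\xi_i^2\to\infty$ in probability.

There are only countably many choices of $m$, $j$ and the sign. An average of the corresponding products, with fixed positive weights, gives a single test for all directions. □

### Proof of Theorem 4

By (18) we may assume $s_n=s$. Let $\mathcal S$ be the orthogonal complement of $\mathcal W$ and the constants, so that $s-\Pi s\in\mathcal S$. A function $\sum_je_j(x)b_j(y)\in L^2(P_0)$ belongs to $\mathcal S$ if and only if, for each $j$,

$$\int y^mb_j(y)g(y)\,dy=0\quad\text{for }m=0\text{ and for }m<\min(\#j,\nu/2).$$

For each $j$ these are finitely many continuous linear conditions on $L^2(g)$. Bounded, compactly supported solutions are therefore dense among all solutions. As $f$ is bounded above and below, the finite sums with such coefficients are dense in $\mathcal S$.

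Such a finite sum $s'$ is a direction with $m(s')\ge\nu/2$. If $m(s')<\infty$, it can be corrected by (20) at an arbitrarily small cost in $\|\cdot\|_2$. Consequently the directions $s'$ with $m(s')=\infty$ are dense in $\mathcal S$.

For any such $s'$, Theorem 2 gives $P_{s'/\sqrt n}\in\mathcal L$ for large $n$. Under $P_{s'/\sqrt n}^n$, the log likelihood ratio of $P_{s/\sqrt n}^n$ is asymptotically normal with variance $\|s-s'\|_2^2$ and mean $-\|s-s'\|_2^2/2$. Theorem 1 and the Neyman–Pearson lemma give

$$
\limsup_n\beta_n(P_{s/\sqrt n})\le\Phi(\|s-s'\|_2-u_{1-\alpha}).
$$

Letting $s'\to s-\Pi s$ proves the required upper bound.

For the converse we may assume $\Pi s\ne0$. Let $\psi$ be a finite linear combination of the functions (5), with $\|\psi\|_2=1$ and with $\langle\psi,s\rangle>0$ arbitrarily close to $\|\Pi s\|_2$. Its degree $\bar m$ in $y$ satisfies $1\le\bar m<\nu/2$. Take $M=n^a$ with $1/\nu<a<1/(2\bar m)$, and let $\xi_1,\dots,\xi_n$ be the values of $\psi_M/\sqrt n$ at the observations. These variables are bounded by a deterministic sequence tending to zero.

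Under $P_{s/\sqrt n}$, no observation is truncated with probability tending to one. Hence $\sum\xi_i$ is asymptotically normal with mean $\langle\psi,s\rangle$ and variance one, and $\sum\xi_i^2\to1$ in probability. Reject if

$$
\sum\xi_i>u_{1-\alpha}\quad\text{and}\quad\Big|\sum\xi_i^2-1\Big|\le\delta_n .
$$

If $\delta_n\to0$ slowly enough, the power tends to $\Phi(\langle\psi,s\rangle-u_{1-\alpha})$.

It remains to control the size. Consider any sequence of null distributions. By Lemma 2 we may pass to a subsequence along which $nE\xi_1\to b\in[-\infty,0]$ and $nE\xi_1^2\to v\in[0,\infty]$.

- If $v\ne1$, the second rejection condition fails with probability tending to one, because $\operatorname{Var}(\sum\xi_i^2)\le o(1)\,nE\xi_1^2$.
- If $v=1$ and $b=-\infty$, the first condition fails with probability tending to one, by Chebyshev's inequality.
- If $v=1$ and $b$ is finite, Lindeberg's theorem bounds the limiting rejection probability by $\Phi(b-u_{1-\alpha})\le\alpha$.

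The size $\alpha_n$ therefore satisfies $\limsup\alpha_n\le\alpha$. Multiplying the test by $\alpha/\max(\alpha,\alpha_n)$ gives level $\alpha$ for every $n$ and leaves the limiting power unchanged. □

## References

Bahadur, R. R., Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Annals of Mathematical Statistics*, *27*, 1115–1122.

Barber, R. F. (2020). Is distribution-free inference possible for binary regression? *Electronic Journal of Statistics*, *14*, 3487–3524.

Bertanha, M., Moreira, M. J. (2020). Impossible inference in econometrics: theory and applications. *Journal of Econometrics*, *218*, 247–270.

Boeken, P., Skapinakis, E., Genin, K., Mooij, J. M. (2026). Topological criteria for hypothesis testing with finite-precision measurements. arXiv:2601.13946.

Breunig, C. (2020). Specification testing in nonparametric instrumental quantile regression. *Econometric Theory*, *36*, 583–625.

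Candès, E., Fan, Y., Janson, L., Lv, J. (2018). Panning for gold: 'model-X' knockoffs for high dimensional controlled variable selection. *Journal of the Royal Statistical Society, Series B*, *80*, 551–577.

Chen, X., Santos, A. (2018). Overidentification in regular models. *Econometrica*, *86*, 1771–1817.

De Gooijer, J. G., Zerom, D. (2003). On additive conditional quantiles with high-dimensional covariates. *Journal of the American Statistical Association*, *98*, 135–146.

Dette, H., Guhlich, M., Neumeyer, N. (2015). Testing for additivity in nonparametric quantile regression. *Annals of the Institute of Statistical Mathematics*, *67*, 437–477.

Dette, H., Scheder, R. (2011). Estimation of additive quantile regression. *Annals of the Institute of Statistical Mathematics*, *63*, 245–265.

Holland, P. W., Rosenbaum, P. R. (1986). Conditional association and unidimensionality in monotone latent variable models. *Annals of Statistics*, *14*, 1523–1543.

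Horowitz, J., Lee, S. (2005). Nonparametric estimation of an additive quantile regression model. *Journal of the American Statistical Association*, *100*, 1238–1249.

Kutzker, T., Klein, N., Wied, D. (2021). Flexible specification testing in quantile regression models. arXiv:2105.09003.

Lee, Y. K., Mammen, E., Park, B. U. (2010). Backfitting and smooth backfitting for additive quantile models. *Annals of Statistics*, *38*, 2857–2883.

Medarametla, D., Candès, E. (2021). Distribution-free conditional median inference. *Electronic Journal of Statistics*, *15*, 4625–4658.

Puccetti, G., Rigo, P., Wang, B., Wang, R. (2019). Centers of probability measures without the mean. *Journal of Theoretical Probability*, *32*, 1482–1501.

Shah, R. D., Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Annals of Statistics*, *48*, 1514–1538.

Sutherland, D. J. (2026). Conditional independence is not (quite) pointwise testable. arXiv:2609.24221.

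Volgushev, S., Birke, M., Dette, H., Neumeyer, N. (2013). Significance testing in quantile regression. *Electronic Journal of Statistics*, *7*, 105–145.

Waudby-Smith, I., Ramdas, A. (2024). Estimating means of bounded random variables by betting. *Journal of the Royal Statistical Society, Series B*, *86*, 1–27.
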